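# A SHORT PROOF OF THE CORE THEOREM FOR THE LOWER BOUND NETWORK DESIGN GAME

Claude

*Autonomous unpublished manuscript*

**Abstract** Kubo and Kasugai gave an explicit core allocation for the network design game with nonnegative costs in which each coalition is valued at its Lagrangean lower bound. We derive their theorem from one identity: the amount charged to a coalition equals its own Lagrangean value with every fixed cost multiplied by a number between 0 and 1. We work with the relaxation that they solve, in which each flow is at most one. There their printed formula needs an additional factor, as a two-node example shows. We prove separately that the formula is correct as printed if the unit bounds are dropped and their rule for opening arcs is kept.

## 1 Introduction

In this paper we give a short proof of a theorem of Kubo and Kasugai [3] on sharing the cost of a multicommodity network. The exact cost game is hard to evaluate and can have an empty core. They therefore valued each coalition at a Lagrangean lower bound, and built a core vector of the new game from the optimal multipliers of the grand coalition.

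Dual prices are a standard source of core vectors. Owen [6] used them for linear production games, Tamir [7] for network synthesis games, and Goemans and Skutella [2] for facility location games. Liu, Qi and Xu [4] developed a general framework for obtaining stable allocations from Lagrangean relaxation. We know of no later proof of the particular theorem in [3]. The original proof solves the relaxation for both a coalition and the grand coalition, uses monotonicity of these solutions, and compares three sums in three cases. Our proof needs neither the monotonicity nor the cases. A single chain of relations gives the coalition inequalities and the budget equation together.

The allocation, the decomposition by arcs, and the use of the same multipliers for all coalitions come from [3]. The inequality used on each arc is also known in another setting: it says that proportional division lies in the core of a bankruptcy game (O'Neill [5]; Curiel, Maschler and Tijs [1]). Our contribution is the shorter derivation, together with the exact status of the printed formula. No result from these papers is assumed.

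Section 2 defines the game. Section 3 solves the relaxation, proves the theorem, and then examines the printed formula. Section 4 records some consequences of the proof.

## 2 Problem Definition and Preliminaries

Let $G(N,A)$ be a directed graph whose nodes are the players, and let $K$ be a finite nonempty set of commodities. One unit of commodity $k$ is to travel from $O(k)$ to a different node $D(k)$, which is reachable from $O(k)$. Arc $a$ has a fixed cost $F_a\ge 0$ and unit routing costs $d_a^k\ge 0$. As in the theorem of [3], the sender pays, so a coalition $S\subseteq N$ is responsible for $K(S)=\{k\in K\mid O(k)\in S\}$. Its cost is

$$
c(S)=\min \sum_{a\in A}\Big(F_a y_a+\sum_{k\in K(S)}d_a^k f_a^k\Big) \tag{1}
$$

subject to

$$
\sum_{a\text{ leaving }i} f_a^k-\sum_{a\text{ entering }i} f_a^k=
\begin{cases}1& i=O(k)\\ -1& i=D(k)\\ 0&\text{otherwise}\end{cases}
\qquad \forall i\in N,\ k\in K(S), \tag{2}
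$$

$$
\sum_{k\in K(S)} f_a^k\le |K(S)|\,y_a,\qquad f_a^k\ge 0,\qquad y_a\in\{0,1\}\qquad \forall a\in A,\ k\in K(S), \tag{3}
$$

$$
f_a^k\le 1\qquad \forall a\in A,\ k\in K(S). \tag{4}
$$

The bounds (4) do not affect $c(S)$, since routing along simple paths is optimal. They are not displayed in [3], but the solution of the relaxation given there (equations (11) and (12) of that paper) presupposes them. Proposition 1 below covers the model without them.

We write $x(S)=\sum_{i\in S}x_i$ and $t^+=\max\{t,0\}$.

**Definition 1** *A vector $x\in\mathbb R^N$ is in the core of a cost game $(N;g)$ if $x(S)\le g(S)$ for every $S\subseteq N$, with equality for $S=N$.*

## 3 Core of the Lower Bound Game

We relax (2) with multipliers $v=[v_i^k]$. Only differences of multipliers matter, so we normalize $v_{O(k)}^k=0$, as is implicit in [3]. For $a=(i,j)$ put

$$
\delta_a^k=d_a^k+v_i^k-v_j^k,\qquad
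w_a(S)=\sum_{k\in K(S)}(-\delta_a^k)^+,\qquad
V(S)=\sum_{k\in K(S)}v_{D(k)}^k .
$$

The relaxed problem is

$$
L(S,v)=V(S)+\min\sum_{a\in A}\Big(F_ay_a+\sum_{k\in K(S)}\delta_a^kf_a^k\Big)\quad\text{subject to (3), (4)}, \tag{5}
$$

and the lower bound game is $(N;\bar c)$ with $\bar c(S)=\max_v L(S,v)$.

The arcs in (5) are independent. A closed arc costs $0$. An open arc is best used by sending one unit of each commodity with $\delta_a^k<0$, and then costs $F_a-w_a(S)$. Thus

$$
L(S,v)=V(S)+\sum_{a\in A}\min\{0,\;F_a-w_a(S)\}. \tag{6}
$$

For the grand coalition this gives the optimal solution used in [3]:

$$
\tilde y_a=\begin{cases}1& w_a(N)>F_a\\ 0&\text{otherwise,}\end{cases}
\qquad
\tilde f_a^k=\begin{cases}\tilde y_a& \delta_a^k<0\\ 0&\text{otherwise.}\end{cases} \tag{7}
$$

Let $\Delta_a=\sum_{k\in K}\delta_a^k\tilde f_a^k$ and $\hat A=\{a\in A\mid \Delta_a<0\}$. By (7), $\Delta_a=-w_a(N)\tilde y_a$, so $\hat A$ is the set of open arcs.

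The following is Theorem 1 of [3], with the factor $\tilde f_a^k$ supplied in the last numerator.

**Theorem 1** *Let $\hat v$ be any maximizer of $L(N,\cdot)$, and evaluate the quantities above at $\hat v$. Then the vector*

$$
x_i=\sum_{k:\,O(k)=i}\Big[\hat v_{D(k)}^k+\sum_{a\in\hat A}\Big\{\delta_a^k\tilde f_a^k+\frac{\delta_a^k\tilde f_a^k}{\Delta_a}F_a\tilde y_a\Big\}\Big] \tag{8}
$$

*is in the core of $(N;\bar c)$.*

**Proof:** Fix $S\subseteq N$ and let $t_a=w_a(S)/w_a(N)\in[0,1]$, reading $0/0$ as $1$. On an open arc, $\sum_{k\in K(S)}\delta_a^k\tilde f_a^k=-w_a(S)=t_a\Delta_a$, so (8) charges $S$ the amount $t_a(F_a-w_a(N))$. On a closed arc it charges nothing. Hence, by (7) and (6),

$$
\begin{aligned}
x(S)&=V(S)+\sum_{a\in A}t_a\min\{0,\;F_a-w_a(N)\}\\
&=V(S)+\sum_{a\in A}\min\{0,\;t_aF_a-w_a(S)\}\;\le\;L(S,\hat v)\;\le\;\bar c(S),
\end{aligned} \tag{9}
$$

where the first inequality is just $t_aF_a\le F_a$. For $S=N$ both inequalities are equalities, because every $t_a$ is $1$ and $\hat v$ is optimal. ■

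This completes the proof of the main result. The rest of the section only compares its statement with the printed one.

Formula (13) of [3] has $\delta_a^k/\Delta_a$ where (8) has $\delta_a^k\tilde f_a^k/\Delta_a$. Call the printed vector $x'$. Then

$$
x_i-x_i'=\sum_{k:\,O(k)=i}\ \sum_{a\in\hat A}\frac{(\delta_a^k)^+F_a}{|\Delta_a|}\;\ge\;0. \tag{10}
$$

By Theorem 1, $x'$ always satisfies the coalition inequalities, and it is in the core exactly when $x'=x$.

This equality can fail. Take two nodes and the arcs $(1,2)$ and $(2,1)$, each with fixed cost $1$ and zero routing costs. Commodity 1 goes from node 1 to node 2, and commodity 2 goes the other way. The multipliers $\hat v_2^1=2$, $\hat v_1^2=1$ give $L(N,\hat v)=2=c(N)$, so they are optimal. Only $(1,2)$ is open, with $\delta^1_{(1,2)}=-2$ and $\delta^2_{(1,2)}=1$. We obtain $x=(1,1)$ but $x'=(1,\tfrac12)$, which does not cover $\bar c(N)=2$. The additional factor is therefore necessary.

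One could instead take the constraints displayed in [3] literally and omit (4). Let $L^0$ and $\bar c^{\,0}$ denote the resulting analogues of $L$ and $\bar c$. In this model the printed formula needs no correction.

**Proposition 1** *Let $\hat v$ be any maximizer of $L^0(N,\cdot)$, and define $\tilde y,\tilde f$ by (7) at $\hat v$. Then $x'=x$, and this vector is in the core of $(N;\bar c^{\,0})$.*

**Proof:** Without (4), an open arc can devote its whole capacity to one commodity. So for $K(S)\ne\emptyset$,

$$
L^0(S,v)=V(S)+\sum_{a\in A}\min\Big\{0,\;F_a+|K(S)|\min_{k\in K(S)}\delta_a^k\Big\}, \tag{11}
$$

and $L^0(S,v)=L(S,v)=0$ for $K(S)=\emptyset$. Let $q=|K|$ and, at $\hat v$, let $e_a^k=(-\delta_a^k-F_a/q)^+$. Then $L^0(N,\hat v)=V(N)-q\sum_a\max_k e_a^k$.

Let $\lambda_k$ be the distance from $O(k)$ to $D(k)$ for the arc lengths $d_a^k+F_a/q$. The distances from $O(k)$, truncated at $\lambda_k$, form multipliers whose reduced costs are all at least $-F_a/q$. Their value in (11) for $S=N$ is therefore $\sum_k\lambda_k$. On the other hand, summing $\hat v_j^k-\hat v_i^k\le d_a^k+F_a/q+e_a^k$ over the arcs $a=(i,j)$ of a shortest simple path gives $\hat v_{D(k)}^k\le\lambda_k+\sum_a e_a^k$. Consequently

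$$
\sum_k\lambda_k\;\le\;L^0(N,\hat v)\;\le\;\sum_k\lambda_k+\sum_{a\in A}\Big(\sum_k e_a^k-q\max_k e_a^k\Big).
$$

No term in parentheses is positive, so all of them vanish and $e_a^k$ does not depend on $k$.

It follows that each arc is of one of two kinds. If $\delta_a^k\ge -F_a/q$ for all $k$, the arc is closed and contributes $0$ to both (6) and (11). Otherwise all its $\delta_a^k$ equal the same negative number, and its contributions to (6) and (11) again agree. Thus $x'=x$ by (10), and $L^0(S,\hat v)=L(S,\hat v)$ for all $S$. Up to its last step, (9) holds for arbitrary multipliers. Hence $x(S)\le L^0(S,\hat v)\le\bar c^{\,0}(S)$, with equality throughout for $S=N$. ■

## 4 Concluding Remarks

Identity (9) explains the core property: a coalition pays what it would pay alone in the relaxation, except that it bears only the fraction $t_a$ of each fixed cost. Optimality of the multipliers is used only in the equation $L(N,\hat v)=\bar c(N)$. For arbitrary multipliers $v$, such as those produced by an unfinished ascent method, formula (8) still gives $x(S)\le\bar c(S)\le c(S)$ for all $S$ and recovers exactly $L(N,v)$.

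The choice of optimal solution in (7) is immaterial for Theorem 1. Optimal solutions of (5) for $N$ differ only where $\delta_a^k=0$ or $w_a(N)=F_a$, and there the corresponding terms of (8) are zero or absent. Finally, the proof uses only that each commodity has one payer, so it applies unchanged when the receiver pays.

## References

[1] I. J. Curiel, M. Maschler and S. H. Tijs, "Bankruptcy Games," *Zeitschrift für Operations Research*, Vol. 31 (1987) pp. A143–A159.

[2] M. X. Goemans and M. Skutella, "Cooperative Facility Location Games," *Journal of Algorithms*, Vol. 50 (2004) pp. 194–214.

[3] M. Kubo and H. Kasugai, "On the Core of the Network Design Game," *Journal of the Operations Research Society of Japan*, Vol. 35 (1992).

[4] L. Liu, X. Qi and Z. Xu, "Computing Near-Optimal Stable Cost Allocations for Cooperative Games by Lagrangian Relaxation," *INFORMS Journal on Computing*, Vol. 28 (2016) pp. 687–702.

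[5] B. O'Neill, "A Problem of Rights Arbitration from the Talmud," *Mathematical Social Sciences*, Vol. 2 (1982) pp. 345–371.

[6] G. Owen, "On the Core of Linear Production Games," *Mathematical Programming*, Vol. 9 (1975) pp. 358–370.

[7] A. Tamir, "On the Core of Network Synthesis Games," *Mathematical Programming*, Vol. 50 (1991) pp. 123–135.
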